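# Modularity and the Size of Network Cluster-Robust Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied researchers often cluster standard errors on the output of a modularity-maximizing algorithm. Modularity was designed to detect communities, however, and the theory of network cluster-robust inference is based on a different measure, conductance. We show that modularity $Q$ governs the size of the resulting test. On every bounded-degree network with a giant component, and for every partition, the worst-case size distortion of the clustered $t$-test lies between constant multiples of $1-Q$. Maximizing modularity therefore chooses both the number and the composition of clusters optimally, up to a constant factor. A second-order expansion gives the optimal resolution parameter in a benchmark model. In that model, the two terms of modularity also measure the size distortion and the power loss of the sign-change randomization test. The proofs rest on a Berry–Esseen bound whose constant does not depend on the number or sizes of the clusters.

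## 1 Introduction

To cluster standard errors in a single large network, one must first choose the clusters. Aral and Nicolaides (2017) and Zacchia (2020) do so with algorithms that approximately maximize the modularity of Newman and Girvan (2004). This criterion compares within-cluster links to their expectation under a random graph. It has no evident connection to hypothesis testing.

Leung (2023) points out that community detection and inference may call for different partitions, and that nothing guides the algorithms' tuning parameters. He holds the number of clusters fixed and shows that vanishing maximal conductance is the condition for their asymptotic independence. He then recommends minimizing conductance and choosing the number of clusters by an eigenvalue threshold calibrated in simulations. First-order theory of this kind does not rank two valid partitions or weigh lower conductance against fewer clusters.

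We ask which function of a partition determines the error of the test. The answer is the one that practitioners already optimize.

**Contributions.** Theorem 1 shows that the worst-case size distortion of the clustered $t$-test is of exact order $1-Q$. The result holds in finite samples, for non-Gaussian data with unbounded range of dependence, and for arbitrary partitions. In particular, the test is asymptotically valid if and only if $Q\to1$.

Theorem 2 gives the leading term of the distortion. In a benchmark model, this term is proportional to one minus modularity at an explicit resolution, so maximizing that criterion is optimal up to a factor $1+o(1)$. Theorem 3 gives the corresponding expansions of size and power for the randomization test. Varying the resolution then moves along the size–power frontier.

**Related Literature.** The closest work in spirit is Viviano et al. (2023), who choose clusters for a randomized experiment. They show that the worst-case mean squared error of a treatment effect estimator combines a squared share of cut links with a Herfindahl index of cluster sizes. We study rejection probabilities, in which the cut share enters linearly and the criterion is modularity itself. Modularity also has interpretations as a likelihood (Newman 2016) and as the clustered autocovariance of a random walk (Delvenne, Yaliraki and Barahona 2010). The latter is algebraically close to our identity (3).

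With independent clusters, the role of the Herfindahl index is known (Carter, Schnepel and Steigerwald 2017; Kojevnikov and Song 2023), as are higher-order expansions (Djogbenou, MacKinnon and Nielsen 2019; Gafarov and Ura 2026). We take the idea of tuning a variance estimator by expanding size and power from time series econometrics (Sun, Phillips and Jin 2008; Lazarus, Lewis and Stock 2021).

Jirak (2025) and Cai, Lu and Zhang (2026) prove sharp Berry–Esseen bounds for studentized time series. Cai, Shao and Zhang (2026) treat locally dependent data studentized by a sum over all dependent pairs. To our knowledge, no earlier bound or expansion covers the dependent, arbitrarily unequal clusters of a network partition.

Section 2 defines the tests, and Section 3 summarizes the results and their practical use. Section 4 states the general theory, Section 5 applies it to classes of graphs, and Section 6 concludes. Proofs are in the appendix.

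## 2 Setup

Let $A$ be a fixed undirected network with $n$ units, $m$ links and degrees $d_i\ge1$. We observe scalars
$$W_i=w_i\theta_0+u_i,\qquad E[u_i]=0,$$
with known weights $w_i>0$. Put $N=\sum_iw_i$, $\hat\theta=N^{-1}\sum_iW_i$ and $\sigma^2=\mathrm{Var}(\sum_iu_i)$. The choice $w_i=1$ gives the sample mean, and $w_i=d_i$ gives an average per link.

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_q$ for the $L^q$ norm. The standard normal distribution and density are $\Phi$ and $\varphi$. The level is $\alpha\in(0,1)$, and $z=\Phi^{-1}(1-\alpha/2)$.

### 2.1 Clusters

Let $\mathcal C_1,\dots,\mathcal C_L$ be any partition of the units. It may depend on $A$ but not on the outcomes. Let $\kappa$ be the fraction of links that join different clusters, and let $\mathrm{vol}(\mathcal C_\ell)=\sum_{i\in\mathcal C_\ell}d_i$. The *modularity* of the partition is
$$Q=1-\kappa-\sum_\ell\Big(\frac{\mathrm{vol}(\mathcal C_\ell)}{2m}\Big)^2,$$
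and $Q^*$ denotes its maximum over partitions. We also define
$$p_\ell=\frac1N\sum_{i\in\mathcal C_\ell}w_i,\qquad H=\sum_\ell p_\ell^2,\qquad Q_\gamma=1-\kappa-\gamma H .$$
Thus $Q_\gamma$ is modularity at *resolution* $\gamma$ with node weights $w_i$ (Reichardt and Bornholdt 2006). If $w_i=d_i$, then $Q_1=Q$.

### 2.2 Inference Procedures

Fix a null value $\theta$ and let $R_\ell(\theta)=\sum_{i\in\mathcal C_\ell}(W_i-w_i\theta)$. The *clustered $t$-test* (Liang and Zeger 1986) rejects if
$$\Big|\sum_\ell R_\ell(\theta)\Big|>z\hat\sigma,\qquad\hat\sigma^2=\sum_\ell R_\ell(\hat\theta)^2 .$$

The *randomization test* (Canay, Romano and Shaikh 2017) rejects if $|\sum_\ell R_\ell(\theta)|$ exceeds the $1-\alpha$ quantile of $|\sum_\ell\pi_\ell R_\ell(\theta)|$, where $\pi$ is uniform on $\{-1,1\}^L$. When the $p_\ell$ are equal, this is the test in Leung (2023). Otherwise it differs by weighting the cluster estimates by $p_\ell$.

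## 3 Summary of Results and Recommendations

### 3.1 Modularity

The conductance $\phi(\mathcal C_\ell)$ is the number of links leaving $\mathcal C_\ell$ divided by its volume. Hence
$$1-Q=\sum_\ell\frac{\mathrm{vol}(\mathcal C_\ell)}{2m}\Big(\phi(\mathcal C_\ell)+\frac{\mathrm{vol}(\mathcal C_\ell)}{2m}\Big).\tag{1}$$
Modularity replaces maximal conductance by average conductance and adds a penalty for large clusters.

Both changes can be understood in a *benchmark model* in which linked units share a shock:
$$u_i=(w_i-2rd_i)^{1/2}\eta_i+r^{1/2}\sum_jA_{ij}\xi_{ij}.\tag{2}$$
Here the $\eta_i$ and $\xi_{ij}=\xi_{ji}$ are independent standard normals, and $0<2rd_i\le w_i$ for all $i$. Linked units have covariance $r$. Covariances account for the share $\rho=2mr/N\le1/2$ of $\sigma^2$.

**Proposition 1.** *In model (2), for every network and every partition,*
$$z\varphi(z)(\rho\kappa+H)\le P(t\text{-test rejects }\theta_0)-\alpha\le C_\alpha(\rho\kappa+H),$$
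*where $C_\alpha$ depends only on $\alpha$. If $w_i=d_i$, the distortion therefore lies between $z\varphi(z)r(1-Q)$ and $C_\alpha(1-Q)$.*

**Intuition.** The variance estimator omits the covariances on cut links. It also loses variation when it subtracts the overall mean from large clusters. In model (2), the two losses add up exactly:
$$E[\hat\sigma^2]/\sigma^2=1-\rho\kappa-H.\tag{3}$$
The term of modularity usually attributed to a null random graph arises here from demeaning. The sampling variance of $\hat\sigma^2/\sigma^2$ is at most $2H$, so it changes only the coefficient on $H$.

### 3.2 Resolution

Accounting for that sampling variance, we show that the benchmark size distortion is, to leading order,
$$z\varphi(z)\rho\,(1-Q_{\gamma^*}),\qquad\gamma^*=\frac{z^2+3}{2\rho}.\tag{4}$$
At the 5 percent level this is $0.115\rho\kappa+0.392H$, and $\gamma^*=3.42/\rho$.

The randomization test removes $H$ from the size at a cost in power. Its leading size distortion is $0.115\rho\kappa$. Its largest power loss, relative to a known-variance test of the same size, is about $0.83H$. Minimizing any positively weighted sum of the two again amounts to maximizing $Q_\gamma$ for some $\gamma$.

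### 3.3 Practical Recommendations

**Assessing clusters.** When there are many clusters, report $\kappa$ and $H$. Maximal conductance can mislead in this case. Splitting one unit off as its own cluster raises maximal conductance to one, yet changes $Q$ by only $O(1/n)$ when degrees are bounded.

For illustration, Leung (2023) reports that Aral and Nicolaides (2017) use 15,144 clusters with mean size 7.7 and standard deviation 41, cutting about 20 percent of friendships. At face value these figures give $H\approx0.002$. The two terms of (4) are then $0.023\rho$ and $0.0008$, which supports his suggestion to use fewer clusters.

**Choosing the resolution.** Any fixed resolution gives the optimal rate, and the number of clusters needs no separate choice. Formula (4) gives the optimal constant in the benchmark and can serve as a guide elsewhere. Stronger dependence calls for lower resolution.

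**Computing clusters.** Exact maximization is NP-hard (Brandes et al. 2008), but our bounds apply to any partition, including the output of the Louvain algorithm (Blondel et al. 2008). Kawase, Matsui and Miyauchi (2016, Theorem 1) give a randomized polynomial-time algorithm whose expected modularity tends to one whenever $Q^*\to1$. By Theorem 1, on bounded-degree networks it yields an asymptotically valid $t$-test whenever any partition does.

## 4 Asymptotic Theory

Fix $K\ge1$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $K$, $\alpha$ and any bound $M$ named in the statement. In particular, they do not depend on $n$, $L$, the network or the partition.

**Assumption 1 (Sparsity).** $2m\le Kn$, and $1\le w_i\le K$ for all $i$.

**Assumption 2 (Weak Network Dependence).**

(a) There are independent random elements $\varepsilon_1,\dots,\varepsilon_n$ such that $u_i=\sum_{\omega\ni i}u_{i\omega}$. The sum runs over connected sets of units, and $u_{i\omega}$ is a mean-zero function of $(\varepsilon_j)_{j\in\omega}$. For every unit $j$,
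$$\sum_{\omega\ni j}\sum_{i\in\omega}|\omega|^4\|u_{i\omega}\|_{10}\le K .$$

(b) $\sigma^2\ge n/K$.

Part (a) says that shocks travel along links and that a bounded amount of influence passes through any unit. It replaces the $\psi$-dependence condition of Leung (2023). Appendix A.2 verifies it for near-epoch dependent data and for the linear-in-means model.

**Theorem 1 (Size).**

*(a) Under Assumptions 1 and 2,*
$$|P(t\text{-test rejects }\theta_0)-\alpha|\le C(1-Q+n^{-1/2}).$$
*If some component has at least $n/K$ units, the term $n^{-1/2}$ can be omitted.*

*(b) Suppose all degrees and weights lie in $[1,\Delta]$. There is a distribution satisfying Assumption 2, with $K$ depending only on $\Delta$, such that for every partition*
$$P(t\text{-test rejects }\theta_0)-\alpha\ge\frac{z\varphi(z)}{2\Delta^4}(1-Q).$$

On a bounded-degree network with a giant component, a modularity maximizer is therefore minimax among all partitions, up to a constant factor.

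To state the leading term, define
$$\Omega_{\ell\ell'}=\frac{\mathrm{Cov}(R_\ell(\theta_0),R_{\ell'}(\theta_0))}{\sigma^2},\qquad v_\ell=\sum_{\ell'}\Omega_{\ell\ell'},\qquad b=\sum_{\ell\ne\ell'}\Omega_{\ell\ell'},$$
and let $\mathcal R=(1-Q)^{5/4}+n^{-1/2}$.

**Theorem 2 (Expansion).** *Under Assumptions 1 and 2, $|b|\le C\kappa$, $|v_\ell|\le Cp_\ell$, and*
$$P(t\text{-test rejects }\theta_0)=\alpha+z\varphi(z)\Big[b+\frac{z^2+3}{2}|v|^2-z^2|v-p|^2\Big]+O(\mathcal R).$$
*If $u$ is Gaussian, the term $n^{-1/2}$ can be omitted from $\mathcal R$.*

Regard the covariance matrix of the data as a weighted network. Then $b$ is its cut share and the $v_\ell$ are its volume shares. The first two terms in brackets are one minus its modularity at resolution $(z^2+3)/2$. The third term is never positive, and it vanishes when clusters contribute to the variance in proportion to their weight. In model (2), $b=\rho\kappa$ and $v=p$, which gives (4).

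**Corollary 1 (Optimal Resolution).** *Consider model (2) with fixed $r$, along networks with degrees and weights in $[1,\Delta]$ and $Q^*\to1$. A sequence of partitions minimizes the size distortion of the $t$-test up to a factor $1+o(1)$ if and only if it minimizes $1-Q_{\gamma^*}$ up to such a factor.*

For the randomization test, we need a condition that keeps the randomization distribution from concentrating on a coarse lattice.

**Assumption 3 (Idiosyncratic Noise).** $u_i=u_i^0+\eta_i$, where the $\eta_i$ are independent of each other and of the vector $u^0$, $\mathrm{Var}(\eta_i)\ge1/K$, and $E|\eta_i|^3\le K$.

**Theorem 3 (Randomization Test).** *Let Assumptions 1–3 hold. The randomization test rejects $\theta_0$ with probability $\alpha+z\varphi(z)b+O(\mathcal R)$. If $v=p$ and $h=N(\theta_0-\theta)/\sigma$ satisfies $|h|\le M$, it rejects $\theta$ with probability*
$$\Phi(h-z)+\Phi(-h-z)+\frac{zb}{2}\big[\varphi(z-h)+\varphi(z+h)\big]-\frac{z^2hH}{4}\big[\varphi(z-h)-\varphi(z+h)\big]+O(\mathcal R).$$

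Up to $O(b^2)$, the first three terms are the power of a known-variance test with critical value $z(1-b/2)$, which has the same size to this order. The fourth term is the power loss.

Under the null, the test uses only the $u_i$. The size formula therefore covers any scalar moment function evaluated at the true parameter. With few clusters the remainder is not small, and the fixed-$L$ theory of Leung (2023) is the relevant one.

## 5 Modularity of Geometric and Random Graphs

Theorem 1 converts bounds on $Q^*$ into optimal rates for the clustered $t$-test.

**Example 1 (Planar graphs).** Consider connected planar graphs of bounded degree. Deleting $O(n^{2/3})$ units leaves components of size at most $n^{2/3}$ (Lipton and Tarjan 1980). Hence $1-Q^*=O(n^{-1/3})$, and modularity maximization gives size distortion $O(n^{-1/3})$.

On the square grid no partition does better. A cluster of $n_\ell\le n/2$ units has boundary of order at least $\sqrt{n_\ell}$. Every bracket in (1) is thus of order at least $n_\ell^{-1/2}+n_\ell/n\ge n^{-1/3}$.

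A fixed eigenvalue threshold behaves differently. The $L$th normalized Laplacian eigenvalue of these graphs is $O(L/n)$ (Kelner et al. 2011), so the largest $L$ with $\lambda_L\le0.05$ is of order $n$. A partition into $L$ clusters cuts at least $L-1$ links. By Theorem 1(b), the distortion then does not vanish.

**Example 2 (Poorly clustered graphs).** The variational characterization of $\lambda_2$ gives $\phi(\mathcal C)\ge\lambda_2(1-\mathrm{vol}(\mathcal C)/2m)$. By (1), $1-Q\ge\min(\lambda_2,1)$, so every partition of an expander overrejects in the benchmark model.

For Erdős–Rényi graphs with fixed mean degree above one, $Q^*$ is bounded away from one with high probability (McDiarmid and Skerman 2020). After discarding isolated units, Proposition 1 with $w_i=d_i$ gives the same conclusion.

Modularity is often criticized for scoring lattices highly (Guimerà, Sales-Pardo and Amaral 2004) and for merging small communities in large networks (Fortunato and Barthélemy 2007). Both properties are desirable for inference. Lattices do support valid clustered tests, and merging small adjacent clusters lowers $\kappa$ at little cost in $H$.

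## 6 Conclusion

One minus modularity is the order of the worst-case size distortion of the clustered $t$-test, and the resolution parameter is the price of concentration relative to cut links. The optimality we establish is among partitions. When $Q^*$ is far from one, a different procedure, such as a HAC estimator or a test designed for few clusters, is still needed. We have not treated studentization in general GMM models.

## Appendix

### A.1 Proofs

Let $S_\ell=R_\ell(\theta_0)/\sigma$, $S=\sum_\ell S_\ell$ and $Z=(S_\ell-v_\ell S)_{\ell\le L}$. Then
$$E[S^2]=1,\qquad E[SZ]=0,\qquad E|Z|^2=1-b-|v|^2.$$

**Proof of Proposition 1.** In model (2), the covariance matrix of $u$ has nonnegative entries and row sums $w_i$. Hence $\sigma^2=N$, $v=p$, $b=\rho\kappa$ and $\hat\sigma/\sigma=|Z|$, which proves (3).

Since $Z$ is independent of $S$, the size is $EG(|Z|^2)$, where $G(t)=2\Phi(-z\sqrt t)$. This function is convex, bounded, and smooth near one, with $G'(1)=-z\varphi(z)$. Therefore
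$$0\le G(t)-\alpha-z\varphi(z)(1-t)\le C_\alpha(1-t)^2\qquad(t\ge0).$$
Now $E[1-|Z|^2]=\rho\kappa+H\le1$. Also $\mathrm{Var}(|Z|^2)=2\,\mathrm{tr}(\Omega-pp')^2\le2\,\mathrm{tr}\,\Omega^2\le2H$, because $0\preceq\Omega-pp'\preceq\Omega$ and $\Omega$ has nonnegative entries with row sums $p_\ell$. Taking expectations gives both bounds. ∎

From now on Assumptions 1 and 2 hold. Put $\delta=n^{-1/2}$, $D=\kappa+H$ and $n_\ell=|\mathcal C_\ell|$. Since $p_\ell\le K^2\mathrm{vol}(\mathcal C_\ell)/2m$, we have $D\le C(1-Q)$. We use repeatedly that $p_\ell/K\le n_\ell/n\le Kp_\ell$ and that $\sum_\ell p_\ell^q\le H^{q/2}$ for $q\ge2$.

Index the pairs $(i,\omega)$ by $\mu$, with components $i_\mu$ and $\omega_\mu$, and let $X_\mu=u_{i\omega}/\sigma$. Write $\mu\sim\nu$ if $\omega_\mu$ and $\omega_\nu$ intersect. Call a tuple of indices *connected* if it is connected under $\sim$. For $q\le5$ and every unit $j$,
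$$\sum_{\substack{(\mu_1,\dots,\mu_q)\text{ connected}\\ j\in\omega_{\mu_1}\cup\dots\cup\omega_{\mu_q}}}\|X_{\mu_1}\|_{10}\cdots\|X_{\mu_q}\|_{10}\le C\delta^q.\tag{A.1}$$
To see this, choose a spanning tree of the tuple, rooted at an index whose set contains $j$, and sum from the leaves inward. Each index has at most four children, and Assumption 2 gives $\sum_{\nu\sim\mu}|\omega_\nu|^4\|X_\nu\|_{10}\le C\delta|\omega_\mu|$. Summing (A.1) over $j$ bounds the sum over all connected $q$-tuples by $C\delta^{q-2}$.

For a function $F$ of the shocks, let $F^{(j)}$ be its value when $\varepsilon_j$ is replaced by an independent copy. Burkholder's and Minkowski's inequalities, applied to the Doob martingale of $F$, give
$$\|F-EF\|_q^2\le C\sum_j\|F-F^{(j)}\|_q^2\qquad(2\le q\le10).\tag{A.2}$$

For $s\in\mathbb R^L$, let $t(s)=|s|^2-1$ and $k(s)=\sum_\ell s_\ell^4$.

**Lemma 1.**

*(a) $\sum_{\ell'}|\Omega_{\ell\ell'}|\le Cp_\ell$ and $\sum_{\ell\ne\ell'}|\Omega_{\ell\ell'}|\le C\kappa$.*

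*(b) For fixed $g\in\mathbb R^L$, both $\|\sum_\ell g_\ell S_\ell\|_{10}$ and $\|\langle g,Z\rangle\|_{10}$ are at most $C(\sum_\ell g_\ell^2p_\ell)^{1/2}$.*

*(c) Let $|g_\ell|\le Mp_\ell$, $t=t(Z+g)$ and $k=k(Z+g)$. Then $\|t\|_5\le CD^{1/2}$, $\|k\|_2\le CD$, and*
$$Et=|g|^2-b-|v|^2,\qquad Et^2=2|v|^2+O(D^{5/4}+\delta^2),\qquad Ek=3|v|^2+O(D^{5/4}+\delta^2).$$
*For Gaussian $u$, the terms $\delta^2$ can be omitted.*

*Proof.* (a) For the first bound, sum (A.1) with $q=2$ over $j\in\mathcal C_\ell$. For the second, suppose $\mu\sim\nu$ and $i_\mu,i_\nu$ lie in different clusters. The connected set $\omega_\mu\cup\omega_\nu$ then contains an endpoint of a cut link. Sum (A.1) over the at most $2m\kappa\le Kn\kappa$ such endpoints.

(b) Let $a_{\ell j}=\|S_\ell-S_\ell^{(j)}\|_{10}$. Assumption 2 gives $\sum_\ell a_{\ell j}\le C\delta$ and $\sum_ja_{\ell j}\le C\delta n_\ell$. By Cauchy–Schwarz,
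$$\sum_j\Big(\sum_\ell|g_\ell|a_{\ell j}\Big)^2\le C\sum_\ell g_\ell^2p_\ell.\tag{A.3}$$
With (A.2), this proves the first bound, and in particular $\|S\|_{10}\le C$. The second follows because $|v_\ell|\le Cp_\ell$.

(c) The formula for $Et$ is immediate. Let $V=\sum_\ell S_\ell^2$. By (b), $\|V-V^{(j)}\|_5\le C\sum_\ell\sqrt{p_\ell}\,a_{\ell j}$. Then (A.2) and (A.3) give $\|V-EV\|_5\le C\sqrt H$. Next,
$$t-(V-EV)=-b+2\sum_\ell g_\ell S_\ell-2S\sum_\ell v_\ell S_\ell+|g-vS|^2$$
has $L^5$ norm $O(D^{3/4})$ by (a) and (b). Thus $\|t\|_5\le CD^{1/2}$ and $Et^2=\mathrm{Var}(V)+O(D^{5/4})$.

Also $\|S_\ell\|_{10}\le C\sqrt{p_\ell}$ and $\|Z_\ell+g_\ell-S_\ell\|_{10}\le Cp_\ell$. Hence $\|k\|_2\le CH$ and $Ek=\sum_\ell ES_\ell^4+O(H^{5/4})$.

Joint cumulants of the $X_\mu$ vanish on disconnected tuples. By (A.1), the fourth cumulants have absolute sum $O(\delta^2)$. Therefore
$$\mathrm{Var}(V)=2\sum_{\ell,\ell'}\Omega_{\ell\ell'}^2+O(\delta^2),\qquad\sum_\ell ES_\ell^4=3\sum_\ell\Omega_{\ell\ell}^2+O(\delta^2),$$
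with no error in the Gaussian case. By (a), both sums of squares equal $|v|^2+O(\kappa\max_\ell p_\ell)=|v|^2+O(D^{3/2})$. ∎

The next lemma replaces the Gaussian independence of $S$ and $Z$. Its proof uses Stein's method, with a self-bounding smoothing argument as in Rinott and Rotar (1996).

**Lemma 2.** *Let $y:\mathbb R^L\to\mathbb R$ be twice continuously differentiable, with $|\nabla y|\le M$ and $\|\nabla^2y\|_{\rm op}\le M$. Then*
$$|P(S\le y(Z))-E\Phi(y(Z))|\le C\delta .$$

*Proof.* Let $J(a)=P(S\le a+y(Z))-E\Phi(a+y(Z))$ and $J^*=\sup_a|J(a)|$. Fix $\lambda\ge\delta$. Since $J(a+\tau)\ge J(a)-\tau$ for $\tau\ge0$,
$$J^*\le\lambda+\sup_a\Big|\frac1\lambda\int_0^\lambda J(a+\tau)\,d\tau\Big|.\tag{A.4}$$

*Step 1: the Stein solution.* For scalars $x,y$, let
$$f_0(x,y)=\Phi(x\wedge y)\{1-\Phi(x\vee y)\}/\varphi(x).$$
Off the diagonal, $\partial_xf_0-xf_0=1\{x\le y\}-\Phi(y)$. Moreover $|f_0|\le1$ and $|\partial_xf_0|\le1$ (Chen, Goldstein and Shao 2011, Lemma 2.3).

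For $x<y$ we have $\partial_yf_0=-\varphi(y)\Phi(x)/\varphi(x)$. If $x\le1$, the ratio $\Phi(x)/\varphi(x)$ is bounded. If $1<x<y$, then $y\varphi(y)\le x\varphi(x)$. Hence $|\partial_yf_0|\le C$ and $|y\,\partial_yf_0|\le C(1+|x|)$. The second derivatives are
$$\partial_{xx}f_0=f_0+x\,\partial_xf_0,\qquad\partial_{xy}f_0=x\,\partial_yf_0-\varphi(y),\qquad\partial_{yy}f_0=-y\,\partial_yf_0,$$
so they are bounded by $C(1+|x|)$. The same bounds hold for $x>y$, because $f_0(x,y)=f_0(-x,-y)$.

Let $f(x,y)=\lambda^{-1}\int_0^\lambda f_0(x,y+\tau)\,d\tau$. Its gradient is bounded. If $(x',y')$ is within distance $B$ of $(x,y)$, then
$$|\nabla f(x,y)-\nabla f(x',y')|\le CB\big(1+|x|+B+\lambda^{-1}1\{|x-y|\le\lambda+2B\}\big).\tag{A.5}$$
Indeed, the diagonal separates $(x,y+\tau)$ from $(x',y'+\tau)$ only for $\tau$ in an interval of length at most $2B$, and only if the indicator equals one. For other $\tau$, the second-derivative bounds apply.

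*Step 2: local expansion.* Fix $a$, and put $Y=a+y(Z)$ and $F(x,\zeta)=f(x,a+y(\zeta))$. The average in (A.4) equals $E[\partial_xF(S,Z)-SF(S,Z)]$.

Write $(S,Z)=\sum_\nu X_\nu c_\nu$, where the $c_\nu\in\mathbb R^{1+L}$ are fixed and $|c_\nu|\le C$. Let $B_\mu=\sum_{\nu\sim\mu}|X_\nu|$. Deleting the terms $\nu\sim\mu$ moves $(S,Z)$ by at most $CB_\mu$ and makes it independent of $X_\mu$. Since $EX_\mu=0$, the mean value theorem and (A.5) give
$$E[SF(S,Z)]=E\langle\nabla F(S,Z),\Lambda\rangle+\mathrm{Rem},\qquad\Lambda=\sum_{\mu\sim\nu}X_\mu X_\nu c_\nu,$$
where
$$|\mathrm{Rem}|\le CE\sum_\mu|X_\mu|B_\mu^2\big(1+|S|+B_\mu+\lambda^{-1}1\{|S-Y|\le\lambda+CB_\mu\}\big).$$
We have $E\Lambda=E[S\,(S,Z)]=(1,0)$. Only connected quadruples contribute to $E|\Lambda-E\Lambda|^2$, which is therefore $O(\delta^2)$. Hence $E\langle\nabla F(S,Z),\Lambda\rangle=E\,\partial_xF(S,Z)+O(\delta)$.

*Step 3: the remainder.* Let
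$$\psi(x)=\min(1,\lambda^2/x^2),\qquad\Gamma=\sum_\mu|X_\mu|B_\mu^2(1+B_\mu^2/\delta^2).$$
Since $1\{|x|\le\lambda+CB\}\le(1+CB/\delta)^2\psi(x)$,
$$|\mathrm{Rem}|\le CE\big[\Gamma\{1+|S|+\lambda^{-1}\psi(S-Y)\}\big].$$
The variable $\Gamma$ is a sum over connected triples and quintuples. By (A.1) and Hölder's inequality, $E\Gamma\le C\delta$ and $\|\Gamma-\Gamma^{(j)}\|_2\le C\delta^3$. By (A.2), $\|\Gamma-E\Gamma\|_2\le C\delta^2$.

The probability that $S-Y$ lies in any given interval $(x,x+\lambda]$ is at most $\lambda+2J^*$. Summing over consecutive intervals gives $E\psi(S-Y)\le C(\lambda+J^*)$. Thus
$$E[\Gamma\psi(S-Y)]\le C\delta(\lambda+J^*)+C\delta^2,\qquad E[\Gamma(1+|S|)]\le C\delta.$$

Substituting in (A.4) gives $J^*\le\lambda+C_0\delta+C_0\delta J^*/\lambda$, with $C_0\ge1$ independent of $\lambda$. Take $\lambda=2C_0\delta$. ∎

**Lemma 3.** *Let $|a|,|x|,|\beta|\le M$ and $|e_\ell|,|g_\ell|\le Mp_\ell$. Put $s=Z+Se+g$ and $y_0=a+x$. Then, with $0/0=0$,*
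$$\begin{aligned}P\Big(S\le a+x|s|+\beta\frac{k(s)}{|s|^3}\Big)={}&\Phi(y_0)+\varphi(y_0)\Big\{\frac x2\Big[|y_0e+g|^2-b-\frac{xy_0+3}{2}|v|^2\Big]+3\beta|v|^2\Big\}\\&+O(D^{5/4}+\delta).\end{aligned}$$
*For Gaussian $u$, the term $\delta$ can be omitted.*

*Proof.* The displayed terms are bounded, so we may assume that $D$ is below any fixed constant. Fix smooth, compactly supported functions $\chi_1,\chi_2$ that equal $(1+t)^{1/2}$ and $(1+t)^{-3/2}$ for $|t|\le1/2$. Define
$$\Psi(s)=x\chi_1(t(s))+\beta\chi_2(t(s))k(s).$$
This function, its gradient and the operator norm of its Hessian are bounded uniformly in $L$.

We have $t(s)=t(Z+g)+2S\langle e,Z+g\rangle+S^2|e|^2$, so Lemma 1 gives $\|t(s)\|_5\le CD^{1/2}$. Hence
$$P(|t(s)|>1/2)\le CD^{5/2},\tag{A.6}$$
and it suffices to expand $P(S\le a+\Psi(s))$.

Since $|e|\le M\sqrt D$, we may assume $|\langle\nabla\Psi,e\rangle|\le1/2$. The map $y\mapsto y-a-\Psi(\zeta+ye+g)$ is then increasing, with a unique zero $y(\zeta)$. The event of interest is $\{S\le y(Z)\}$. By the implicit function theorem, $\nabla y=\nabla\Psi/(1-\langle\nabla\Psi,e\rangle)$, so $y$ has bounded gradient and Hessian. By Lemma 2, the probability is $E\Phi(Y)+O(\delta)$, where $Y=y(Z)$. For Gaussian $u$ there is no error, by independence.

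Let $s_0=Z+y_0e+g$, $t=t(s_0)$, $k=k(s_0)$ and $Y_1=a+\Psi(s_0)$. Since $|Y-Y_1|\le|Y-y_0|/2$,
$$|Y-y_0|\le2|Y_1-y_0|\le C(|t|+k).$$
As $Y$ is bounded, on the segment from $s_0$ to $Z+Ye+g$ we have
$$|\langle\nabla\Psi,e\rangle|\le U:=C\Big(|\langle Z,e\rangle|+\sum_\ell p_\ell|Z_\ell|^3+H\Big).$$
Lemma 1 gives $\|U\|_2\le CD^{3/4}$. Therefore $E|Y-Y_1|\le\|U\|_2\|Y-y_0\|_2\le CD^{5/4}$.

Finally, Taylor's theorem gives
$$\Phi(Y_1)=\Phi(y_0)+\varphi(y_0)\Big[\frac{xt}{2}-\frac{x(xy_0+1)t^2}{8}+\beta k\Big]+O(|t|^3+|t|k+k^2).$$
Take expectations and apply Lemma 1(c) with $y_0e+g$ in place of $g$. ∎

**Proof of Theorem 2.** The bounds on $b$ and $v$ are Lemma 1(a). The test rejects $\theta_0$ when $|S|>z|Z+S(v-p)|$. Apply Lemma 3 with $a=\beta=0$, $x=z$, $e=v-p$ and $g=0$, once to $u$ and once to $-u$. Add the two tail probabilities and use $D\le C(1-Q)$. ∎

**Proof of Theorem 1.** (a) The bound follows from Theorem 2. Suppose a component with at least $n/K$ units meets $L_0$ clusters. At least $L_0-1$ links are cut. By Cauchy–Schwarz, the squared volume shares sum to at least $K^{-4}/L_0$. Hence
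$$1-Q\ge\frac{2(L_0-1)}{Kn}+\frac{1}{K^4L_0}\ge\frac{1}{C\sqrt n}.$$

(b) Use model (2) with $r=1/(2\Delta)$. Assign each link shock to one endpoint, and let $\omega$ consist of $i$ and its neighbors. This verifies Assumption 2, with $\sigma^2=N\ge n$. We have $\rho\ge1/(2\Delta^2)$ and $p_\ell\ge\Delta^{-2}\mathrm{vol}(\mathcal C_\ell)/2m$. Apply Proposition 1. ∎

**Proof of Corollary 1.** By Proposition 1, the distortion, $1-Q$ and $1-Q_{\gamma^*}$ are within constant factors of each other, uniformly over partitions. Since $Q^*\to1$, any sequence that minimizes either criterion up to $1+o(1)$ has $Q\to1$. Along every such sequence, the Gaussian case of Theorem 2 shows that the ratio of the distortion to (4) tends to one. Applying this to the exact minimizers of both criteria and to the given sequence proves the equivalence. ∎

**Proof of Theorem 3.** We may assume that $D$ and $\delta$ are small. The normalized cluster sums are $s=Z+Sv+hp$, with total $S+h$. Let $\hat q$ be the $1-\alpha$ quantile of $|\langle\pi,s\rangle|$ given $s$. We expand $\hat q$ using the randomness of $s$ to control high frequencies, an idea used for weighted sums by Klartag and Sodin (2012).

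Let $T_0=D^{-1/8}/2$ and $T_1=\min(c_0/\delta,D^{-5/4})$, where $c_0>0$ is a small constant. Since $D\ge1/n$, we have $T_0\le T_1$. Consider the event
$$|t(s)|\le\frac12,\qquad\max_\ell|s_\ell|\le D^{1/8},\qquad\int_{T_0/2}^{2T_1}\prod_\ell|\cos(\tau s_\ell)|\,\frac{d\tau}{\tau}\le D^{5/4}.\tag{A.7}$$

*Step 1: (A.7) fails with probability $O(D^{5/4})$.* The first condition is covered by (A.6). The second fails with probability at most $CD^{-5/4}\sum_\ell p_\ell^5\le CD^{5/4}$.

For the third, condition on $u^0$, so that the $s_\ell$ are independent. Write $c$ for small positive constants. Assumption 3 bounds the modulus of the characteristic function of $\eta_i$ by $e^{-c\tau^2}$ for $|\tau|\le c$. Assumption 2 gives $n/K\le\sigma^2\le Cn$. Hence, for $0\le\tau\le2c_0/\delta$,
$$E[\cos^2(\tau s_\ell)\mid u^0]\le\tfrac12\big(1+e^{-c\tau^2p_\ell}\big)\le e^{-c'\min(\tau^2p_\ell,1)}.$$
Since $T_0^2p_\ell\le1$, we have $\sum_\ell\min(\tau^2p_\ell,1)\ge T_0^2/4$ on the range of integration. The product in (A.7) therefore has expectation at most $\exp(-cD^{-1/4})$. Markov's inequality completes the step.

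*Step 2: the critical value on (A.7).* Let $\tilde s=s/|s|$ and $\tilde k=k(\tilde s)$. By Cauchy–Schwarz, $\tilde k^2\le\sum_\ell\tilde s_\ell^6\le2D^{1/4}\tilde k$. Let $F$ be the distribution function of $\langle\pi,\tilde s\rangle$ given $s$, and let
$$G(x)=\Phi(x)+\tilde k(x^3-3x)\varphi(x)/12.$$
Their Fourier–Stieltjes transforms are $\hat F(\tau)=\prod_\ell\cos(\tau\tilde s_\ell)$ and $\hat G(\tau)=e^{-\tau^2/2}(1-\tilde k\tau^4/12)$.

For $|x|\le1$ we have $0\le-\log\cos x-x^2/2-x^4/12\le Cx^6$. Hence, for $0\le\tau\le T_0$,
$$|\hat F(\tau)-\hat G(\tau)|\le CD^{1/4}\tilde k\,(\tau^6+\tau^8)e^{-\tau^2/2}.$$
The integral of $|\hat F|/\tau$ over $[T_0,T_1]$ is at most $D^{5/4}$ by (A.7), and that of $|\hat G|/\tau$ is $O(D^{5/4})$. Esseen's smoothing inequality (Feller 1971, §XVI.3) gives
$$\sup|F-G|\le C\int_0^{T_1}|\hat F-\hat G|\,\frac{d\tau}{\tau}+\frac{C}{T_1}\le C(D^{1/4}\tilde k+D^{5/4}+\delta).$$

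By symmetry, $\hat q/|s|$ is the $1-\alpha/2$ quantile of $F$. Let $\beta_0=-(z^3-3z)/12$. Then $G(z+\beta_0\tilde k)=1-\alpha/2+O(\tilde k^2)$, and $G'\ge\varphi(z)/2$ near $z$. Therefore
$$\hat q=z|s|+\big(\beta_0+O(D^{1/4})\big)\frac{k(s)}{|s|^3}+O(D^{5/4}+\delta).$$

*Step 3: the rejection probability.* Bound $P(S+h\le\hat q)$ above and below by Lemma 3, with
$$x=z,\quad e=v,\quad g=hp,\quad\beta=\beta_0\pm CD^{1/4},\quad a=-h\pm C(D^{5/4}+\delta).$$
The perturbations change the expansion by $O(D^{5/4}+\delta)$, so
$$P(S+h>\hat q)=\Phi(h-z)+\frac z2\varphi(z-h)\Big[b+\Big(z^2-\frac{zh}{2}\Big)|v|^2-|(z-h)v+hp|^2\Big]+O(\mathcal R).$$
If $h=0$ or $v=p$, the bracket equals $b-zhH/2$. Adding the same expression for $(-u,-h)$ proves both claims. ∎

### A.2 Verifying Weak Network Dependence

**Near-epoch dependence.** Suppose $u_i$ is a function of the shocks. Let $u_i^{s}$ be its conditional expectation given the shocks within path distance $s$ of $i$, with $u_i^{-1}=0$. Suppose $\|u_i-u_i^{s-1}\|_{10}\le c_s$, and let $M_s$ be the size of the largest $s$-neighborhood. The decomposition $u_i=\sum_{s\ge0}(u_i^s-u_i^{s-1})$ satisfies Assumption 2(a) whenever $\sum_sM_s^5c_s\le K$. This covers finite-range dependence with bounded degrees, and exponential decay with polynomial neighborhood growth.

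**Linear-in-means.** Let $u=(I-\beta\tilde A)^{-1}\varepsilon$, where $\tilde A_{ij}=A_{ij}/d_i$, $|\beta|<1$ and $d_i\le\Delta$. Suppose the $\varepsilon_j$ are independent and centered, with bounded tenth moments and variances bounded away from zero.

Expand $u_i=\sum_s\beta^s(\tilde A^s\varepsilon)_i$ over walks starting at $i$, and assign each walk to the set of units it visits. Reversibility gives $\sum_i(\tilde A^s)_{ij}\le\Delta$. The walks of length $s$ that visit $j$ therefore have total probability at most $(s+1)\Delta$, summed over starting points. The sum in Assumption 2(a) is thus at most
$$\Delta\max_j\|\varepsilon_j\|_{10}\sum_{s\ge0}(s+1)^5|\beta|^s.$$
Part (b) follows from $\|I-\beta\tilde A\|_{\rm op}\le1+\sqrt\Delta$. No condition relating $\beta$ to neighborhood growth is needed.
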